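# A threshold for embedding changing priors in the gains of a neural population

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $N$ independent Poisson neurons can follow a changing prior by adjusting gains alone. A scalar stimulus is drawn from one of a fixed, finite set of bounded densities on an interval. In each context, a tuning curve is the product of a fixed drive, a neuron-specific gain, and a stimulus-specific gain shared by the population. Its shape is arbitrary, provided it is unimodal up to side lobes of relative level $\eta$. We optimize drives and gains jointly, for the Fisher-based infomax objective of Ganguli and Simoncelli under a mean spike budget. As $N\to\infty$ and $\eta\to0$, the outcome is governed by the logarithmic range $\Lambda$ of the stimulus-specific gain, with a threshold of order $\min\{N,\log(1/\eta)\}$. Well below this threshold, adaptation has no asymptotic advantage over the best fixed population, however large the neuron-specific gains. Well above it, an explicit population does asymptotically as well as one redesigned for every context. A version of the construction uses only gains followed by divisive normalization. For unimodal curves, neuron-specific gains, and priors on disjoint intervals, we also obtain the exact optimum for every $N$.

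## 1 Introduction

Efficient coding theories hold that a sensory system should be matched to the statistics of its inputs [1, 2]. For a scalar stimulus with a fixed distribution, the consequences are well developed, both for single neurons [3] and for populations [4–8]. Ganguli and Simoncelli [5, 6] described a population by its cell density and gain, and found that the infomax solution has density proportional to the prior and constant gain.

Stimulus distributions also change with context, often faster than a circuit can be rewired. The discussion in [5] suggests that tuning curves might be set slowly, with gains handling the rapid changes. The parameterization used there leaves gains little room to follow a prior. Once the density is fixed, the prior multiplies both the objective and the spike cost, and it cancels from the equation for the optimal gain. But that parameterization allows only one tuning shape, and it excludes gains that move the peaks of tuning curves.

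Later work has explored richer mechanisms. Adaptation in visual cortex is well described by a product of neuron-specific and stimulus-specific gain factors [9]. Optimizing the amplitudes of given tuning curves accounts for firing rate homeostasis [10, 11]. Preferred stimuli can be shifted by reweighting a normalization pool [12], or by passing gain changes through a recurrent network [13, 14]. These studies concern particular tuning shapes or circuits. We know of no result that bounds what gains can achieve across all shapes, or that determines when they can replace rewiring.

Here, we answer these questions for the two-factor gain model, using the infomax objective of [5]. We fix finitely many contexts, and consider large populations whose tuning curves have vanishing side lobes. A population that does not adapt loses an amount equal to the mutual information between context and stimulus. We prove that gains recover none of this loss when the logarithmic range of the stimulus-specific factor is small compared with $\min\{N,\log(1/\eta)\}$, where $\eta$ is the side-lobe level. We then construct a population that recovers all of it when the range is large compared with the same quantity. Thus, for exactly unimodal tuning, any benefit that survives as $N$ grows requires gains that vary by a factor exponential in $N$. Finally, we extend the analysis to divisive normalization, to many narrow contexts, and to Shannon information.

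## 2 Adaptation model and resource constraints

There are $K\ge2$ contexts. Context $k$ occurs with probability $w_k>0$, is known to the system, and produces a stimulus $s\in[0,1]$ with bounded density $p_k$. The population has at most $N$ neurons. Given $k$ and $s$, their spike counts are independent and Poisson, with means

$$h_n^k(s)=g_n^k\,\psi^k(s)\,\varphi_n(s).\tag{1}$$

The *drive* $\varphi_n\ge0$ is the same in all contexts, and $\sqrt{\varphi_n}$ is Lipschitz. The *neuron-specific gains* $g_n^k\ge0$ are unrestricted. The *stimulus-specific gain* $\psi^k$ is positive and Lipschitz. No bound is placed on the Lipschitz constants, and all three factors may be designed with knowledge of the $K$ priors.

We impose three constraints. First, each context has a budget of $R$ spikes:

$$\int p_k(s)\sum_n h_n^k(s)\,ds\le R.$$

Second, the stimulus-specific gain has *range* at most $\Lambda$:

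$$\max_s\log\frac{\psi^j(s)}{\psi^k(s)}-\min_s\log\frac{\psi^j(s)}{\psi^k(s)}\le\Lambda\qquad\text{for all }j,k.$$

When $\Lambda=0$, adaptation simply rescales each tuning curve.

Third, the tuning curves are unimodal up to a *side-lobe level* $\eta\in[0,1]$. Write $u_n^k=\sqrt{h_n^k/R}$ and $x_\pm=\max(\pm x,0)$. We require each $u_n^k$ to have a maximizer $s_n^k$, its preferred stimulus, with

$$\int_0^{s_n^k}\big((u_n^k)'\big)_-\,ds+\int_{s_n^k}^1\big((u_n^k)'\big)_+\,ds\le\sqrt\eta.\tag{2}$$

For $\eta=0$ this is ordinary unimodality. For $\eta>0$ it permits, for example, a secondary bump of height $\eta R$. Some such constraint is needed, since rapidly oscillating curves have arbitrarily large Fisher information.

## 3 Objective function

Let $u^k$ be the vector $(u_n^k)_n$, and let $|\cdot|$ be the Euclidean norm. The Fisher information is

$$I^k(s)=\sum_n\frac{((h_n^k)')^2}{h_n^k}=4R\,|(u^k)'|^2,$$

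where the last expression serves as the definition if a rate vanishes. The infomax objective of [4, 5], in nats, is

$$J_k=\int p_k\log\frac{\sqrt{I^k/(2\pi e)}}{p_k}\,ds.$$

It is a low-noise approximation to mutual information, and need not be a lower bound on it [15]. We write $V(N,\Lambda,\eta)$ for the supremum of $\sum_kw_kJ_k$ over the populations of Section 2.

Let $\bar p=\sum_kw_kp_k$. The mutual information between context and stimulus is

$$M=\sum_kw_k\,\mathrm{KL}(p_k\|\bar p).$$

For a partition $\mathcal C$ of $[0,1]$ into intervals, let $M_{\mathcal C}$ be the mutual information between the context and the interval containing $s$. Along dyadic partitions, $M_{\mathcal C}$ increases to $M$.

It is convenient to absorb the spike cost into a density

$$\ell^k(s)=\sqrt{2/\pi}\;|(u^k)'|\,e^{-|u^k|^2/2}.$$

This is proportional to the sensitivity $\sqrt{I^k}$, discounted where the total rate is high. Substitution gives

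$$J_k=\tfrac12\log R+\int p_k\log\frac{\ell^k}{p_k}+\tfrac12\Big(\int p_k|u^k|^2-1\Big).\tag{3}$$

The budget makes the last term nonpositive. Write $\ell^k(C)$ and $p_k(C)$ for integrals over $C$, and put $w(k|C)=w_kp_k(C)/\bar p(C)$. We apply Jensen's inequality within each interval, and then across the pairs $(k,C)$ of positive probability:

$$\sum_kw_kJ_k\le\tfrac12\log R+\sum_{k,C}w_kp_k(C)\log\frac{\ell^k(C)}{p_k(C)}\tag{4}$$

$$\le\tfrac12\log R-M_{\mathcal C}+\log\sum_{k,C}w(k|C)\,\ell^k(C).\tag{5}$$

Adaptation can therefore help only by moving the mass of $\ell^k$ toward the intervals favored by context $k$.

## 4 How much can gains recover?

We first establish benchmarks for fixed and freely retuned populations. We then bound the mass that gains of small range can move, and construct a population in which gains of large range move it freely.

### 4.1 Fixed and freely retuned populations

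Fix a context and drop its superscript. For a group $G$ of neurons, define

$$\ell_G=\sqrt{2/\pi}\,\exp\Big(-\tfrac12\sum_{n\in G}u_n^2\Big)\sum_{n\in G}|u_n'|.$$

At each $s$, we have $\ell\le\sum_G\ell_G$ for any division of the population into groups. The following lemma, proved in Appendix A, shows that a group whose members rise together contributes only in proportion to the square root of its size.

**Lemma 1.** *Let $E$ be an interval.*

*(a) For either choice of sign,*

$$\int_E\ell_G\le\sqrt{|G|}+2\sum_{n\in G}\int_E(u_n')_\pm.$$

*(b) Suppose $(u_n')_-\le\beta u_n+\alpha_n\max(1,u_n)$ on $E$ for all $n\in G$, where $\beta$ and $\alpha_n$ are nonnegative functions. Then*

$$\int_E\ell_G\le2\sqrt{|G|}\Big(1+\int_E\beta\Big)+2\sum_{n\in G}\int_E\alpha_n.$$

Applying (a) on each side of a neuron's peak shows that one neuron contributes at most $2+2\sqrt\eta$. Hence

$$\ell^k([0,1])\le2N(1+\sqrt\eta),\qquad J_k\le\log\big(2N\sqrt R\,(1+\sqrt\eta)\big).\tag{6}$$

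This argument does not use Eq. (1), so it also covers populations redesigned for each context.

For lower bounds we use the warped populations of [5]. A *prototype* is a function $h=e^{-f}$ on $\mathbb R$ with $\int h=1$, where $f$ is even and Lipschitz, and $0<c\le f'\le a$ almost everywhere on $(0,\infty)$. Define

$$T(x)=\sum_{n\in\mathbb Z}h(x-n),\qquad F(x)=\sum_{n\in\mathbb Z}\frac{h'(x-n)^2}{h(x-n)},\qquad\gamma(h)=\frac12\int_0^1\log\frac{F}{2\pi e}.$$

Both $T$ and $F$ have period one and lie between positive constants.

Let $q$ be a positive continuous density with cumulative distribution $Q$, and fix $\delta>0$. Consider the curves $Rh(LQ(s)-n)$ for $-\delta L\le n\le(1+\delta)L$. As $L\to\infty$, their summed rate is $R\,[T(LQ)+o(1)]$ and their Fisher information is $RL^2[q^2F(LQ)+o(1)]$, uniformly in $s$. For any bounded $A$ of period one, $\int p_k\,A(LQ)\,ds\to\int_0^1A$, by the change of variable $x=Q(s)$ and periodic averaging. The mean spike count thus tends to $R$, and

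$$J_k=\log(L\sqrt R)+\gamma(h)-\mathrm{KL}(p_k\|q)+o(1).\tag{7}$$

Here and below, multiplying all rates by a common factor $1+o(1)$ enforces the budget and changes $J_k$ by $o(1)$.

**Lemma 2.** *There are prototypes with $\gamma(h)\ge\log2-\varepsilon$ for every $\varepsilon>0$.*

Each flank of these prototypes is a truncation of the optimal monotonic curve found by Wang, Wei, Stocker and Lee [7]. The calculation is in Appendix B.

### 4.2 A bound for gains of small range

A stimulus-specific gain can move the peaks of many neurons at once, so it is not enough to count preferred stimuli. However, between its old and new peaks, a neuron falls in one context and rises in the other. The ratio of the two stimulus-specific gains must then be nearly monotonic there. This lets us divide the neurons that move into a limited number of groups, each covered by Lemma 1.

**Theorem 1.** *Consider any population of Section 2, and any partition $\mathcal C$ into $m$ intervals. Put*

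$$\Delta=6\sqrt{\frac{mK(\Lambda+2)}{N}}+3\,(\eta e^{\Lambda})^{1/4}.$$

*There are integers $N_C\ge0$, independent of the context and with $\sum_CN_C\le N$, such that*

$$\sum_C\big(\ell^k(C)-2N_C\big)_+\le2N\Delta\qquad\text{for every }k.\tag{8}$$

*Consequently,*

$$V(N,\Lambda,\eta)\le\log(2N\sqrt R)-M_{\mathcal C}+\log(1+K\Delta).\tag{9}$$

*Proof.* Eq. (9) follows from Eqs. (5) and (8), since $\sum_kw(k|C)=1$.

Put $\varepsilon=(\eta e^\Lambda)^{1/4}$, so that $\sqrt\eta=\varepsilon^2e^{-\Lambda/2}$. If $\varepsilon>1/2$, then $1+\sqrt\eta\le3\varepsilon$, and Eq. (8) follows from Eq. (6). So assume $\varepsilon\le1/2$, which gives $\sqrt\eta\le\varepsilon/2$.

Call neuron $n$ *active* in context $k$ if $\max u_n^k>\varepsilon$. Call it *anchored* at $C$ if it is active in some context, and $s_n^k\in C$ in every context where it is active. Let $N_C$ count the neurons anchored at $C$. Now fix $k$ and consider three kinds of neuron.

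*Inactive neurons.* Each has total variation at most $2\varepsilon+2\sqrt\eta$, and so contributes at most $3\varepsilon$ to $\int\ell^k$.

*Active, anchored neurons.* Inside $C$, treat those anchored at $C$ individually. They contribute at most $(2+2\sqrt\eta)N_C$. On each side of $C$, treat them as one group and use Lemma 1(a). Beyond the allowance $2N_C$, their total contribution is at most $2\sqrt{N_C}$, plus $2\varepsilon$ for each of them that is active. We also have $\sum_C2\sqrt{N_C}\le2\sqrt{mN}$.

*Active neurons that are not anchored.* Let $C$ contain $s_n^k$. Choose a context $j$ in which $n$ is active and $s_n^j\notin C$. We treat the case where $s_n^j$ is to the right of $C$; the other case follows by reflection. Put

$$u=u_n^k,\qquad v=u_n^j,\qquad\rho=\tfrac12\log(\psi^j/\psi^k).$$

Then $v$ is a positive multiple of $e^\rho u$, and $\max\rho-\min\rho\le\Lambda/2$. Since $v(s_n^j)\ge v(s_n^k)$, we get

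$$u(s_n^j)\ge e^{-\Lambda/2}u(s_n^k)>\varepsilon e^{-\Lambda/2}.$$

By Eq. (2), throughout $U_n=[s_n^k,s_n^j]$ we have $u\ge u(s_n^j)-\sqrt\eta>\tfrac12\varepsilon e^{-\Lambda/2}$. Exchanging the two contexts gives the same lower bound for $v$. Using Eq. (2) again, together with $\rho'=v'/v-u'/u$, we find

$$\int_{U_n}\frac{(u')_+}{u}\le2\varepsilon,\qquad\int_{U_n}\frac{(v')_-}{v}\le2\varepsilon,\qquad\int_{U_n}(\rho')_-\le2.\tag{10}$$

Group these neurons according to $C$, the context $j$, the side of $C$ on which $s_n^j$ lies, and the integer $\lfloor\rho(s_n^k)-\min\rho\rfloor$. There are at most $mK(\Lambda+2)$ groups.

For one group $G$, let $E\subset C$ be the smallest interval containing its preferred stimuli in context $k$. The values of $\rho$ at the ends of $E$ differ by less than one. Also, $E\subset U_n$ for the member with the leftmost peak. Eq. (10) therefore gives $\int_E(\rho')_+\le3$.

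We apply Lemma 1(b) with $\beta=(\rho')_+$. To the left of a member's peak, take $\alpha_n=(u')_-$. The part of $E$ to the right of its peak lies in $U_n$, where $-u'=u(\rho'-v'/v)$, so there we can take $\alpha_n=(v')_-/v$. Then $\int_E\alpha_n\le\sqrt\eta+2\varepsilon$, and

$$\int_E\ell_G\le8\sqrt{|G|}+(2\sqrt\eta+4\varepsilon)|G|.$$

Outside $E$, Lemma 1(a) gives at most $2\sqrt{|G|}+2\sqrt\eta\,|G|$. The whole group thus contributes at most $10\sqrt{|G|}+6\varepsilon|G|$.

Summing over groups with the Cauchy–Schwarz inequality, and adding the other two kinds of neuron, bounds the left side of Eq. (8) by

$$2\sqrt{mN}+10\sqrt{mK(\Lambda+2)N}+6\varepsilon N\le2N\Delta.\qquad\square$$

The proof of Eq. (8) uses neither the priors nor the objective. It limits the reallocation of sensitivity by gains, whatever the purpose of that reallocation.

### 4.3 A population for gains of large range

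To go in the other direction, we take each drive to be the *product* of the $K$ tuning curves that the neuron should have in the $K$ contexts. We give these curves exponential tails. An exponential tail factors into a function of the stimulus and a function of the neuron's index, so the two gains in Eq. (1) can cancel the $K-1$ unwanted factors near the wanted peak. Define

$$\Lambda_*=\min\{N,\log(1/\eta)\},$$

with $\Lambda_*=N$ when $\eta=0$.

**Theorem 2.** *Fix a prototype $h$, a number $\varepsilon\in(0,1)$, and distinct positive polynomial densities $q_1,\dots,q_K$ on $[0,1]$, with cumulative distributions $Q_k$. Let $N\to\infty$ and $\eta\to0$, allowing $\eta=0$, and put $L=(1-\varepsilon)N$. For all large $N$ there is a population of Section 2 with at most $N$ neurons, side-lobe level $\eta$, and range $O(\Lambda_*)$, such that in every context*

$$\sup_s\sum_{n\in\mathbb Z}\big|h_n^k(s)-Rh(LQ_k(s)-n)\big|\to0,$$

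$$J_k=\log(L\sqrt R)+\gamma(h)-\mathrm{KL}(p_k\|q_k)+o(1).$$

*In the sum, the neurons with nonzero gain in context $k$ carry distinct integer labels, and unused labels have rate zero. The implied constant does not depend on $N$ or $\eta$.*

*Proof.* **Neurons.** Fix a small $\delta>0$ and use the labels $-\delta L\le n\le(1+\delta)L$. Write $t_j=LQ_j(s)-n$. Call a label *shared* if $0\le n\le L$ and the $K$ intervals $\{s:|t_j|\le2\delta L\}$ are pairwise disjoint. A shared label receives one neuron. Every other label receives $K$ *private* neurons, one for each context.

Distinct polynomials agree at finitely many points. So the points $Q_1^{-1}(x),\dots,Q_K^{-1}(x)$ are distinct for all but finitely many $x$. By compactness, they are uniformly separated outside any neighborhood of these exceptions. The intervals above have length $O(\delta)$. The limiting fraction of unshared labels therefore tends to zero with $\delta$, and we fix $\delta$ so that at most $N$ neurons are used when $N$ is large.

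**Tails.** Set

$$\lambda=\begin{cases}a,&\log(1/\eta)\ge c\delta L/2,\\[2pt] 2\log(1/\eta)/(\delta L),&\text{otherwise.}\end{cases}\tag{11}$$

In both cases $\lambda\le a$, $\lambda L\to\infty$, and $\lambda L=O(\Lambda_*)$. Let $\tilde f(t)=f(t)$ for $|t|\le\delta L$, and $\tilde f(t)=f_0+\lambda|t|$ elsewhere, where $f_0=f(\delta L)-\lambda\delta L$.

**Drives and gains.** Define

$$\sigma_{jk}=\operatorname{sign}(Q_j-Q_k),\qquad B_{jk}(s)=\int_0^s\sigma_{jk}\,q_j,\qquad\psi^k=\exp\Big(\lambda L\sum_{j\ne k}B_{jk}\Big).$$

In the coordinate $Q_j$, the function $B_{jk}$ is the classical Kantorovich potential for transport on a line [16]. It varies by at most one, so the range is at most $2K\lambda L=O(\Lambda_*)$.

For a shared label, put $s_n^j=Q_j^{-1}(n/L)$ and

$$\varphi_n=\prod_{j=1}^Ke^{-\tilde f(t_j)},\qquad g_n^k=R\prod_{j\ne k}e^{\,f_0-\lambda LB_{jk}(s_n^j)}.$$

A private neuron for context $k$ has drive $h(t_k)/\psi^k$. Its gain is $R$ in that context and zero in the others, so its tuning curve is exactly the desired one.

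**Shape of the shared curves.** For a shared neuron,

$$h_n^k=R\,e^{-\tilde f(t_k)}\prod_{j\ne k}\mu_j,\qquad\log\mu_j=f_0-\tilde f(t_j)+\lambda L\big[B_{jk}(s)-B_{jk}(s_n^j)\big].$$

Let $W_j=\{s:|t_j|\le\delta L\}$. Suppose $s_n^j<s_n^k$; the opposite case is the mirror image.

We claim that $\sigma_{jk}=1$ on the smallest interval containing $W_j\cup W_k$. On $W_j$ we have $t_j\ge-\delta L>t_k$. On the rest of that interval we have $t_j>\delta L\ge t_k$. This proves the claim, and it follows that $\mu_j=1$ on $W_k$.

For all $s$, we have $L|B_{jk}(s)-B_{jk}(s_n^j)|\le|t_j|$. Hence $\mu_j\le1$ outside $W_j$, and $\log\mu_j\le f(\delta L)-f(t_j)$ on $W_j$. On $W_j$ we also have $|t_k|>2\delta L$, so $\tilde f(t_k)\ge f(\delta L)+\lambda\delta L$. Together these give

$$\frac{h_n^k}{R}\ \begin{cases}=h(t_k)&\text{on }W_k,\\ \le e^{-\lambda\delta L}\,h(t_j)&\text{on }W_j,\ j\ne k,\\ \le h(\delta L)&\text{elsewhere.}\end{cases}\tag{12}$$

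In particular, $s_n^k$ is a maximizer.

**Side lobes.** Differentiating gives

$$(\log\mu_j)'=Lq_j\big[\lambda\sigma_{jk}-\tilde f'(t_j)\big].$$

This is nonnegative to the left of $W_j$, zero between $W_j$ and $s_n^k$, and nonpositive to the right of $s_n^k$. On $W_j$ it equals $Lq_j[\lambda-f'(t_j)]$.

In the first case of Eq. (11), this last expression is nonnegative. Every factor of $h_n^k$ is then nondecreasing up to $s_n^k$ and nonincreasing afterward, so the curve is exactly unimodal.

In the second case, violations can occur only on the intervals $W_j$ with $j\ne k$. All logarithmic derivatives are $O(L)$, and $e^{-\lambda\delta L}=\eta^2$. By Eq. (12), the variation of $u_n^k$ on $W_j$ is

$$O\Big(\eta\int L\sqrt{h(t_j)}\,ds\Big)=O(\eta).$$

Thus Eq. (2) holds for large $N$.

**Information.** At a given $s$, every label with $|t_k|\le\delta L$ is present and has exactly its desired curve. By Eq. (12), the remaining actual and desired rates sum to $O(e^{-\lambda\delta L}+Le^{-c\delta L})=o(1)$. This proves the first conclusion. Since logarithmic derivatives are $O(L)$, the summed rate $S^k=\sum_nh_n^k$ and the Fisher information satisfy

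$$S^k=R\,[T+o(1)],\qquad(S^k)'=RL\,[q_kT'+o(1)],\qquad I^k=RL^2[q_k^2F+o(1)],\tag{13}$$

uniformly, with $T$, $T'$ and $F$ evaluated at $LQ_k(s)$. The budget and the value of $J_k$ follow as in Eq. (7). $\square$

### 4.4 Solution on either side of the threshold

The bound and the construction meet at the scale $\Lambda_*$.

**Theorem 3.** *Fix $R$ and finitely many contexts with bounded priors. Let $N\to\infty$ and $\eta\to0$, allowing $\eta=0$, and let $\Lambda$ depend on $N$.*

*(a) If $\Lambda/\Lambda_*\to0$, or more generally if $\Lambda=o(N)$ and $\eta e^\Lambda\to0$, then*

$$V(N,\Lambda,\eta)=\log(2N\sqrt R)-M+o(1).$$

*This value is attained asymptotically without any adaptation.*

*(b) If $\Lambda/\Lambda_*\to\infty$, then*

$$V(N,\Lambda,\eta)=\log(2N\sqrt R)+o(1).$$

*This is also the optimum when the tuning curves can be redesigned in each context.*

*Proof.* Any bounded density $p$ admits positive polynomial densities $q$ with $\mathrm{KL}(p\|q)$ arbitrarily small. To see this, mix $p$ with a small amount of the uniform density, smooth it, and apply the Weierstrass theorem. Small perturbations make finitely many such approximations distinct.

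For the upper bound in (a), let $N\to\infty$ in Eq. (9) with $\mathcal C$ fixed, and then refine $\mathcal C$. For the lower bound, use the fixed population of Eq. (7), noting that

$$\sum_kw_k\mathrm{KL}(p_k\|q)=M+\mathrm{KL}(\bar p\|q).$$

Choose $q$ close to $\bar p$, take $h$ from Lemma 2, and let $\delta$ be small.

The upper bound in (b) is Eq. (6). For the lower bound, use Theorem 2 with $q_k$ close to $p_k$, with $h$ from Lemma 2, and with $\varepsilon$ small. For each such choice, the range required is eventually less than $\Lambda$. $\square$

| Form of adaptation | Optimal objective, up to $o(1)$ | Construction |
|---|---|---|
| None | $\log(2N\sqrt R)-M$ | Density matched to $\bar p$ |
| Gains, $\Lambda\ll\Lambda_*$ | $\log(2N\sqrt R)-M$ | The same fixed population |
| Gains, $\Lambda\gg\Lambda_*$ | $\log(2N\sqrt R)$ | Product drives |
| Free retuning | $\log(2N\sqrt R)$ | Density matched to $p_k$ |

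**Table 1:** Optimal performance for a fixed set of contexts, as $N\to\infty$ and $\eta\to0$.

## 5 Extensions

### 5.1 Divisive normalization

A stimulus-specific gain arises naturally when neuron-specific gains are followed by divisive normalization [17]:

$$h_n^k=\frac{R\,g_n^k\varphi_n}{\kappa+\sum_ig_i^k\varphi_i}.\tag{14}$$

Here $\kappa\ge0$, and the denominator is assumed positive. If no gain changes between contexts by more than a factor $e^{\Lambda/2}$, then neither does the denominator. The range is then at most $\Lambda$, and Theorem 1 applies to any such population that satisfies the other two constraints.

The construction can also be put in this form.

**Proposition 1.** *Suppose the prototype satisfies $\operatorname{ess\,sup}|T'/T|<c$. Then Theorem 2 holds for a population of the form (14) with $\kappa=0$, with $h/T$ replacing $h$ in its conclusions.*

*Proof.* Replace each constructed curve by $Rh_n^k/S^k$. The factor $\psi^k$ cancels, leaving Eq. (14), and the summed rate is exactly $R$. By Eq. (13), the range increases by $O(1)$, and $|(\log S^k)'|<cLq_k$ for large $N$.

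Wherever the original curve sloped toward its peak with logarithmic slope at least $cLq_k$, the new curve still slopes toward it. This covers all private neurons, and all shared neurons in the first case of Eq. (11).

In the second case it covers $W_k$. Outside $W_k$ the rate is $o(1)$, so the maximizer is unchanged. The variation of $u_n^k$ there is $O(\eta+Le^{-c\delta L/2})$, by Eq. (12). This is $o(\sqrt\eta)$, because $\sqrt\eta>e^{-c\delta L/4}$ in this case.

Convergence of the tuning curves follows from Theorem 2 and Eq. (13). The new Fisher information is

$$R\Big[\frac{I^k}{S^k}-\Big(\frac{(S^k)'}{S^k}\Big)^2\Big]=RL^2\Big[q_k^2\Big(\frac FT-\frac{T'^2}{T^2}\Big)+o(1)\Big].$$

The function $F/T-T'^2/T^2$ is the function $F$ associated with $h/T$. It is bounded away from zero because $F/T\ge c^2$. Periodic averaging completes the proof. $\square$

The hypothesis holds, for example, for $h(x)=\frac a2e^{-a|x|}$, where $c=a$ and $|T'/T|\le a\tanh(a/2)$. The translates of $h/T$ sum exactly to one. Switching gains in a single normalization circuit thus reproduces, asymptotically, a tiling population of the kind derived in [5] for each context.

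The drives must be designed for this purpose. Suppose instead that they are the usual Gaussians, $\varphi_n=\exp[-(Ns-n)^2/2\sigma^2]$ for $1\le n\le N$, and that $\kappa=0$. Let $\nu(s)$ be the mean of $n$ under the weights $h_n^k/R$. Differentiation gives

$$\nu'=\frac N{\sigma^2}\operatorname{Var}(n),\qquad I^k=R\Big(\frac N{\sigma^2}\Big)^2\operatorname{Var}(n).$$

Hence $\int I^k\le RN^2/\sigma^2$ for all gains, and Jensen's inequality gives

$$J_k\le\log\frac{N\sqrt R}{\sigma\sqrt{2\pi e}}-\frac12\int p_k\log p_k.$$

Under the tiling approximation $F\approx\sigma^{-2}$, the first term is the value of a retuned Gaussian population, and the unadapted population loses $\int p_k\log p_k$. To that approximation, even unlimited gains recover at most half of the loss.

### 5.2 Many narrow contexts

Theorem 3 holds the number of contexts fixed. If their number grows with $N$, even simple rescaling can help, because neurons whose peaks lie outside the current context can be used as monotonic neurons. For disjoint contexts, this problem has an exact solution.

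**Theorem 4.** *Suppose the priors are supported on disjoint closed intervals, numbered from left to right. For every $N\ge1$,*

$$V(N,0,0)=\tfrac12\log R+\max\sum_kw_k\log\Big(2N_k+\sqrt{N_{<k}}+\sqrt{N_{>k}}\Big).$$

*The maximum is over nonnegative integers with $\sum_kN_k=N$, where $N_{<k}=\sum_{j<k}N_j$ and $N_{>k}=\sum_{j>k}N_j$.*

*Proof.* Enlarge the intervals to a partition $C_1,\dots,C_K$. Since $\Lambda=0$, each neuron can be assigned one peak for all contexts. Let $N_k$ count the peaks in $C_k$. On $C_k$, apply Lemma 1(a) to these neurons individually, to those with peaks to the left as one group, and to those with peaks to the right as another. This gives

$$\ell^k(C_k)\le2N_k+\sqrt{N_{<k}}+\sqrt{N_{>k}}.$$

Eq. (4) now gives the upper bound. Appendix C gives the matching construction. $\square$

For equally likely contexts and even $N$, it follows that

$$\log\sqrt{2NR}\ \le\ V(N,0,0)\ \le\ \log\Big[\sqrt R\,\Big(\frac{2N}K+\sqrt{2N}\Big)\Big].$$

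The lower bound takes $N_1=N_K=N/2$, and the upper bound is Jensen's inequality. A fixed population achieves at most $\log(2N\sqrt R/K)$, by Eqs. (5) and (6). So when $K\gg\sqrt N$, rescaling gives an unbounded advantage. In this regime, $N$ rescalable neurons are worth about $\sqrt{N/2}$ freely retunable ones. The resulting Fisher information scales as $RN$, as it does for the monotonic populations of [5].

### 5.3 Shannon information

The upper bound also applies to the true information in the spike counts $r$, at the cost of an additive constant. The argument bounds a maximized likelihood by its total variation, as in [18].

**Proposition 2.** *If $R\ge1$ and $m\le N$, then for every population of Section 2, the conditional mutual information $I(s;r\,|\,k)$ is at most the right side of Eq. (9) plus two nats.*

*Proof.* Put $\chi=e^{-|u^k|^2}$ and $Z_{k,C}=\sum_r\sup_{s\in C}\chi(s)\,p(r|s,k)$. The supremum of a function on an interval is at most half the sum of its endpoint values and its total variation. We also have

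$$\chi\sum_r|\partial_sp(r|s,k)|\le\chi\sqrt{I^k}\le\sqrt{2\pi R}\,\ell^k,\qquad|\chi'|\le\sqrt{2\pi/e}\;\ell^k.$$

It follows that $Z_{k,C}\le1+2.1\sqrt R\,\ell^k(C)$.

Use the normalized suprema as a reference distribution for $r$ given $(k,C)$. This gives

$$I(s;r\,|\,k,C)\le\mathbb E\log(Z_{k,C}/\chi)\le\mathbb E\log Z_{k,C}+1.$$

Adding the conditional entropy of $C$ given $k$, and arguing as in Eq. (5), yields

$$I(s;r\,|\,k)\le1-M_{\mathcal C}+\log\big[m+4.2N\sqrt R\,(1+K\Delta)\big].$$

The bracket is less than $e\cdot2N\sqrt R\,(1+K\Delta)$. $\square$

## 6 Discussion

We have determined when two-factor gain control can substitute for the reallocation of neurons, for a fixed set of contexts and a large, nearly unimodal population. Below the threshold, the best strategy is asymptotically to embed the average prior in the cell density, as in [5], and leave the gains alone. Above it, the drives store all the priors together and the gains select among them.

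The threshold gives side lobes a functional role. By Theorem 1, a nonvanishing benefit requires either a range of order at least $N$, or side lobes of order at least $e^{-\Lambda}$. The first alternative seems implausible in a large population. The second can be tested. In our construction, side lobes can appear only near the stimuli that the neuron prefers in other contexts, and a change of context promotes one of these locations to the main peak.

Several limitations remain. We have located the threshold in order of magnitude, and have not found the optimum when $\Lambda$ is comparable to $\Lambda_*$. The constants in Theorem 1 are not optimized, so the bound is informative only for large populations. The matching constructions are evaluated with the Fisher objective, and we give no rule for learning them. The construction of Theorem 2 also silences an arbitrarily small fraction of the neurons in each context. Finally, Eq. (1) does not cover neuron-specific normalization pools [12] or additive recurrent mixing [13, 14]. Our bound suggests a reason to consider such circuits: they are not subject to the restriction that prevents moderate multiplicative gains from reallocating a unimodal code.

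## Appendix A: Contribution of a group of neurons

We prove Lemma 1. Let $\Phi(y)=\sqrt{2/\pi}\int_0^ye^{-t^2/2}dt$. On $[0,\infty)$, both $\Phi$ and $\Phi'$ take values in $[0,1]$.

For (a), put $y=|G|^{-1/2}\sum_Gu_n$. Then $y^2\le\sum_Gu_n^2$. Since $|x|=x+2x_-$,

$$\ell_G\le\Phi'(y)\sum_G|u_n'|\le\sqrt{|G|}\,(\Phi(y))'+2\sum_G(u_n')_-.$$

Integration proves the claim for one sign, and reflection gives the other.

For (b), put $z_n=\int_0^{u_n}e^{-t^2/4}dt$ and $y=|G|^{-1/2}\sum_Gz_n$. We have $u_ne^{-u_n^2/4}\le z_n\le u_n$, and $\max(1,u_n)e^{-u_n^2/4}\le1$. The hypothesis therefore gives $(z_n')_-\le\beta z_n+\alpha_n$.

For each $n\in G$, we also have $\exp(-\frac12\sum_Gu_i^2)\le e^{-u_n^2/4}e^{-y^2/4}$. Hence

$$\ell_G\le e^{-y^2/4}\sum_G|z_n'|\le e^{-y^2/4}\Big[\sqrt{|G|}\,(y'+2\beta y)+2\sum_G\alpha_n\Big].$$

Now integrate, using $\int_0^\infty e^{-y^2/4}dy=\sqrt\pi<2$ and $ye^{-y^2/4}\le1$. $\square$

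## Appendix B: Nearly optimal prototypes

We prove Lemma 2. For $0<\tau<1/2$ and $|x|\le1/2$, put

$$u(x)=\Phi^{-1}\big(\tau+(1-2\tau)(1-2|x|)\big),\qquad h=u^2.$$

On this interval, $|h'/h|$ lies between positive constants. Continue $h$ with exponential tails of rate $a\ge1$, chosen at least as large as the upper constant.

Since $F\ge4u'^2$ and $|u'|=2(1-2\tau)/\Phi'(u)$, we have on $[-1/2,1/2]$

$$\frac12\log\frac F{2\pi e}\ge\log\big(2(1-2\tau)\big)+\frac{u^2-1}2.$$

As $\tau\to0$, the integral of $u^2$ over this interval tends to $\int_0^\infty y^2\Phi'(y)\,dy=1$. The tails have mass at most $2\Phi^{-1}(\tau)^2$, which tends to zero. Rescaling $h$ to unit mass therefore gives $\gamma(h)\ge\log2-o(1)$. $\square$

## Appendix C: Solution for disjoint contexts

We complete the proof of Theorem 4. Fix $N_1,\dots,N_K$, and assign $N_k$ neurons to interval $k$.

For context $k$, build a path in $u$-space along which only one coordinate moves at a time. Fix a large level $A$. Start the $N_{<k}$ neurons assigned to earlier intervals at $A/\sqrt{N_{<k}}$, and all others at zero. Then carry out three stages, skipping any that involve no neurons:

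1. Lower the neurons assigned to earlier intervals to zero, taking small equal steps in rotation.
2. Raise each neuron assigned to interval $k$ to $A$ and return it to zero, one neuron after another.
3. Raise the neurons assigned to later intervals to $A/\sqrt{N_{>k}}$, taking small equal steps in rotation.

Parameterize the path by arclength $t$. Put $\omega(t)=\sqrt{2/\pi}\,e^{-|u(t)|^2/2}$ and $Z=\int\omega\,dt$. Assign stimuli to points on the path by

$$\int_0^{t(s)}\omega\,dt=Z\int_0^sp_k.$$

This map is Lipschitz, since $p_k$ is bounded and $\omega$ is bounded below. It gives $\ell^k=Zp_k$ almost everywhere.

Let the step size tend to zero. During a rotating stage with $b$ neurons, $|u|$ then tends uniformly to $b^{-1/2}$ times the arclength from the origin. Letting $A\to\infty$ next, we obtain

$$Z\to2N_k+\sqrt{N_{<k}}+\sqrt{N_{>k}},\qquad\int p_k|u|^2\,ds=\frac1Z\int|u|^2\omega\,dt\to1.$$

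By Eq. (3), $J_k$ tends to the required value. Add a small positive constant to every coordinate, which leaves the Fisher information unchanged. Then multiply by a factor close to one to meet the budget.

Each neuron now has a positive curve on each of the $K$ intervals. These pieces are nondecreasing before its assigned interval, unimodal on it, and nonincreasing after it. Rescale them by positive constants so that successive endpoint values agree, and extend them by constants across the gaps and to the ends of $[0,1]$. The result is a single unimodal drive $\varphi_n$. Taking $\psi^k=1$, and choosing $g_n^k$ to undo the rescaling, recovers the required curves in every context. $\square$

## References

[1] F. Attneave. Some informational aspects of visual perception. *Psychological Review*, 61:183–193, 1954.

[2] H. B. Barlow. Possible principles underlying the transformation of sensory messages. In *Sensory Communication*, MIT Press, 1961.

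[3] S. Laughlin. A simple coding procedure enhances a neuron's information capacity. *Zeitschrift für Naturforschung C*, 36:910–912, 1981.

[4] N. Brunel and J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Computation*, 10:1731–1757, 1998.

[5] D. Ganguli and E. P. Simoncelli. Implicit embedding of prior probabilities in optimally efficient neural populations. arXiv:1209.5006, 2012.

[6] D. Ganguli and E. P. Simoncelli. Efficient sensory encoding and Bayesian inference with heterogeneous neural populations. *Neural Computation*, 26:2103–2134, 2014.

[7] Z. Wang, X.-X. Wei, A. A. Stocker, and D. D. Lee. Efficient neural codes under metabolic constraints. *Advances in Neural Information Processing Systems*, 29, 2016.

[8] S. Shao, M. Meister, and J. Gjorgjieva. Efficient population coding of sensory stimuli. *Physical Review Research*, 5:043205, 2023.

[9] A. Benucci, A. B. Saleem, and M. Carandini. Adaptation maintains population homeostasis in primary visual cortex. *Nature Neuroscience*, 16:724–729, 2013.

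[10] Y. Harel, R. Meir, and M. Opper. Optimal decoding of dynamic stimuli encoded by heterogeneous populations of spiking neurons: a closed form approximation. arXiv:1901.04094.

[11] E. J. Young and Y. Ahmadian. Efficient coding explains neural response homeostasis and stimulus-specific adaptation. *eLife*, reviewed preprint 104746, 2025.

[12] Z. M. Westrick, D. J. Heeger, and M. S. Landy. Pattern adaptation and normalization reweighting. *Journal of Neuroscience*, 36:9805–9816, 2016.

[13] L. R. Duong, C. Bredenberg, D. J. Heeger, and E. P. Simoncelli. Adaptive coding efficiency in recurrent cortical circuits via gain control. arXiv:2305.19869, 2023.

[14] A. Prat-Carrabin, M. V. Harl, and S. J. Gershman. Fast efficient coding and sensory adaptation in gain-adaptive recurrent networks. Preprint, 2025.

[15] X.-X. Wei and A. A. Stocker. Mutual information, Fisher information, and efficient coding. *Neural Computation*, 28:305–326, 2016.

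[16] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[17] D. J. Heeger. Normalization of cell responses in cat striate cortex. *Visual Neuroscience*, 9:181–197, 1992.

[18] W. Górecki, X. Lu, C. Macchiavello, and L. Maccone. Mutual information bounded by Fisher information. arXiv:2403.10248, 2024.
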